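# A SHORT PROOF OF UNIFORM ERGODICITY FOR CONSTRAINED INVOLUTIVE MCMC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constrained Involutive MCMC (CI-MCMC) learns a sampler for a multimodal distribution under constraints on coverage, shape, and acceptance. Its main guarantee bounds the total variation error after $n$ steps by $\frac12\rho^n$. The existing proof takes six lemmas and a corollary, and it imports the Bakry–Émery logarithmic Sobolev inequality on convex domains. In this work, we obtain the same bound under the same assumptions from a single lemma, which we prove by calculus. Geometric convergence does not even need this lemma: all transition laws are close to one reference distribution, so the kernel is a contraction. The lemma is needed only for the first step of the chain. The argument also shows that three of the five terms of $\rho$ can be removed from the convergence rate.

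## 1 INTRODUCTION

A Markov chain that preserves a multimodal distribution may still stay in one mode for a very long time. Learned proposals can jump between modes, but a convergence guarantee requires some control over what was learned. Anonymous (2026) obtain this control by constraining the proposal, and their Theorem 1 turns the constraint thresholds into an explicit rate of uniform ergodicity.

Their proof conditions the proposal and the target on each mode. A logarithmic Sobolev inequality, quoted from Bakry & Émery (1985), converts the conditional Fisher divergence into relative entropy, and Pinsker's inequality converts that into total variation. The modes are then reassembled, and the one-step estimate is iterated by a submultiplicativity result (Roberts & Rosenthal, 2004). Most of the analytic difficulty lies in the quoted logarithmic Sobolev inequality.

We give a shorter proof that also includes the analytic part. It rests on three observations: (i) comparing the kernel with the *reference* gives geometric convergence in one line, (ii) one application of Cauchy–Schwarz splits the error on a mode into a mass difference and a variance, and (iii) this variance can be bounded using $d$ antiderivatives and two integrations by parts. No logarithmic Sobolev inequality, diffusion semigroup, elliptic theory, or optimal transport is used.

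## 2 Background

Let $p$ be the target density on $\mathcal X\subseteq\mathbb R^d$. We use the same letter for a density and its measure. For a signed measure $\sigma$, let $\|\sigma\|_1:=\sup_{|\phi|\le1}\int\phi\,d\sigma$. For probability measures,
$$\|\mu-\nu\|_1=2\sup_B|\mu(B)-\nu(B)|=2\|\mu-\nu\|_{\rm TV}.$$

### 2.1 Involutive MCMC

Let $p_v$ be an auxiliary density, let $\pi(x,v):=p(x)p_v(v)$, and let $f=f^{-1}$ be a $C^1$ involution of the pairs $(x,v)$. The trained parameters are fixed and omitted from the notation. From state $x$, the CI-MCMC kernel $t$ draws $v\sim p_v$ and proposes the first component of $f(x,v)$. We write $q_x$ for the density of this proposed state. The chain moves there with probability
$$\alpha(x,v)=\min\Big\{1,\ \frac{\pi(f(x,v))\,|\det Df(x,v)|}{\pi(x,v)}\Big\}$$
and otherwise stays at $x$.

This construction gives $pt=p$ (Tierney, 1998; Neklyudov et al., 2020). Indeed, $\pi\alpha$ is the minimum of $\pi$ and its image under $f$. The involution exchanges these two measures, so it maps the accepted mass $\pi\alpha$ to itself. The rejected mass does not move.

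### 2.2 Training Constraints

Given a reference density $\hat p$, the *coverage*, *shape*, and *acceptance* constraints at a state $x$ are, respectively,
$$\int\hat p\log\frac{\hat p}{q_x}\le\kappa,\qquad \int q_x\Big\|\nabla\log\frac{q_x}{p}\Big\|^2\le\epsilon,\qquad \mathbb E_{v\sim p_v}[\alpha(x,v)]\ge\delta.\tag{1}$$

## 3 Deriving Ergodicity from the Constraints

We treat the convergence rate (Section 3.1) separately from the first step of the chain (Section 3.2), and combine the two in Section 3.3.

### 3.1 Contracting through the reference

The acceptance constraint keeps $t(x,\cdot)$ close to $q_x$, and the coverage constraint keeps $q_x$ close to $\hat p$. Since $\hat p$ does not depend on $x$, it cancels when we compare two initial distributions. Their distance therefore contracts at every step, whether or not $\hat p$ resembles the target.

### 3.2 Controlling the first step

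On each mode we factor $q_x-p=(\sqrt{q_x}-\sqrt p)(\sqrt{q_x}+\sqrt p)$. Cauchy–Schwarz then leaves the difference of the two masses and the variance of $h=\sqrt{q_x/p}$, whose gradient is what the shape constraint controls.

To bound the variance by the gradient, we write the centered function $h$ as the weighted divergence of a vector field $w$. Integration by parts gives the desired bound provided that $\sum_{i,j}\partial_iw_j\,\partial_jw_i\ge0$. The usual way to secure this sign is to make $w$ a gradient, which requires solving an elliptic equation. A *triangular* Jacobian gives the same sign, and such a field can be written down explicitly.

### 3.3 The Final Bound

We use the assumptions of Anonymous (2026).

- **A1 (Architecture)** Each $q_x$ is positive and $C^1$.
- **A2 (Locally log-concave target)** The density $p$ is positive and $C^2$. For some $m>0$, it satisfies $-\nabla^2\log p\succeq mI$ on disjoint open convex sets $U_1,\dots,U_M\subseteq\mathcal X$. Put $U_0:=\mathcal X\setminus\bigcup_{j\ge1}U_j$ and $\eta:=p(U_0)$.
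- **A3 (Reference quality)** $\sum_{j=0}^M|\hat p(U_j)-p(U_j)|\le\tau$.
- **A4 (Generalization)** All three constraints in (1) hold at every $x\in\mathcal X$.

**Theorem 1.** *Define*
$$\rho_0:=2(1-\delta)+\sqrt{2\kappa},\qquad \rho:=\rho_0+\tau+\sqrt{\epsilon/m}+2\eta.$$
*Under A1–A4, for all $x\in\mathcal X$ and $n\ge1$,*
$$\|t^n(x,\cdot)-p\|_{\rm TV}\ \le\ \tfrac12\,\rho\,\rho_0^{\,n-1}\ \le\ \tfrac12\,\rho^n.\tag{2}$$
*If only the coverage and acceptance constraints are assumed, at every state, then still*
$$\|t^n(x,\cdot)-p\|_{\rm TV}\le\rho_0^{\,n}.\tag{3}$$
*Thus $t$ is uniformly ergodic whenever $\rho_0<1$, and in particular whenever $\rho<1$.*

Appendix A contains the proof. The outer inequality of (2) is Theorem 1 of Anonymous (2026), with identical constants. The middle expression shows that $\tau$, $\epsilon/m$, and $\eta$ affect only the prefactor. Appendix B shows that the shape term cannot be deleted from that prefactor, so contraction alone does not give the full theorem.

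## 4 Related Work

**Convergence of the chain.** The only earlier proof of the theorem that we know is that of Anonymous (2026). We keep their estimate for rejections, their use of Pinsker's inequality on the coverage constraint, and their accounting over $U_0,\dots,U_M$, and we reprove each of these. The contraction principle is due to Dobrushin (1956). Daeijavad & Asoodeh (2026) use such contraction coefficients for Metropolis–Hastings kernels whose acceptance probability is bounded below.

**Fisher divergence and total variation.** Guillin et al. (2009, Section 3) showed that a Poincaré inequality suffices to bound total variation by Fisher divergence. Our estimate on a mode is a version of their result for unequal masses. Its Cauchy–Schwarz step is the one behind Le Cam's inequality (see Tsybakov, 2009, Chapter 2). Cheng et al. (2023) use local functional inequalities to obtain accuracy within each mode.

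**Variance inequalities.** Lemma 1 is the classical Poincaré inequality for strongly log-concave measures. Brascamp & Lieb (1976) proved a stronger form by induction on the dimension. Other proofs use the $L^2$ method of Hörmander (1965), semigroups (Bakry & Émery, 1985), or the Prékopa–Leindler inequality (Bobkov & Ledoux, 2000). We use the integration by parts of the $L^2$ method, but apply it to a linearization of the triangular map of Knothe (1957).

Related ideas appear in several places. Moser (1965) constructs maps between densities one coordinate at a time. Ball et al. (2003) use linearized transport to bound the Fisher information of a marginal, and Cordero-Erausquin & Gozlan (2014) derive weighted Poincaré inequalities from the Knothe map. We have not seen our proof of Lemma 1 in this form, but its ingredients are classical.

## 5 Conclusion

The convergence rate of CI-MCMC follows from coverage and acceptance alone. The shape constraint and local log-concavity are used once, to bound the first step, and elementary calculus suffices for this. Together, the two estimates recover the original theorem and improve its rate.

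## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been formally verified.

## REFERENCES

Anonymous. Learning to sample from multimodal distributions. Submitted to ICLR 2027, 2026.

D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, pp. 177–206. Springer, 1985.

K. Ball, F. Barthe, and A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Mathematical Journal*, 119:41–63, 2003.

S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10:1028–1052, 2000.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

X. Cheng, B. Wang, J. Zhang, and Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. arXiv:2306.10506, 2023.

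D. Cordero-Erausquin and N. Gozlan. Transport proofs of weighted Poincaré inequalities for log-concave distributions. arXiv:1407.3217, 2014.

A. Daeijavad and S. Asoodeh. Local and global contraction principles for MCMC mixing. arXiv:2606.03033, 2026.

R. L. Dobrushin. Central limit theorem for nonstationary Markov chains. I. *Theory of Probability and Its Applications*, 1:65–80, 1956.

A. Guillin, C. Léonard, L. Wu, and N. Yao. Transportation-information inequalities for Markov processes. *Probability Theory and Related Fields*, 144:669–695, 2009.

L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Mathematica*, 113:89–152, 1965.

H. Knothe. Contributions to the theory of convex bodies. *Michigan Mathematical Journal*, 4:39–52, 1957.

J. Moser. On the volume elements on a manifold. *Transactions of the American Mathematical Society*, 120:286–294, 1965.

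K. Neklyudov, M. Welling, E. Egorov, and D. Vetrov. Involutive MCMC: a unifying framework. In *ICML*, pp. 7273–7282, 2020.

G. O. Roberts and J. S. Rosenthal. General state space Markov chains and MCMC algorithms. *Probability Surveys*, 1:20–71, 2004.

L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Annals of Applied Probability*, 8:1–9, 1998.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A The Constraints Imply the Bound

**Lemma 1 (Variance bound).** *Let $U\subseteq\mathbb R^d$ be open and convex. Let $\mu=e^{-V}$ be integrable on $U$, where $V\in C^2(U)$ and $\nabla^2V\succeq mI$ with $m>0$. Then every $h\in C^1(U)$ with $\int h^2\mu<\infty$ satisfies*
$$\int\mu\int h^2\mu-\Big(\int h\mu\Big)^2\ \le\ \frac1m\int\mu\int\|\nabla h\|^2\mu,\tag{4}$$
*where all integrals are over $U$.*

*Proof.* In Steps 1 and 2, the domain is a cube $[-R,R]^d$ on which $V$ and $h$ are smooth up to the boundary. Adding a constant to $h$ changes neither side of (4), so we assume $\int h\mu=0$. Put
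$$D_iu:=\mu^{-1}\partial_i(\mu u)=\partial_iu-u\,\partial_iV.$$
Then $\int a\,(D_ib)\,\mu=-\int b\,(\partial_ia)\,\mu$ whenever $ab$ vanishes on the faces $x_i=\pm R$.

*Step 1: write $h$ as a divergence.* We construct smooth functions $w_1,\dots,w_d$ such that
$$h=\sum_iD_iw_i,\qquad w_i\text{ depends only on }x_1,\dots,x_i,\qquad w_i=0\text{ when }x_i=\pm R.\tag{5}$$
Write $[u]_i:=\int u\mu\,dx_{i+1}\cdots dx_d$, so that $[u]_0=\int u\mu$ and $[u]_d=u\mu$. Start from $r_0:=h$. Given a smooth $r_{i-1}$ with $[r_{i-1}]_{i-1}=0$, set
$$w_i:=\frac1{[1]_i}\int_{-R}^{x_i}[r_{i-1}]_i(x_1,\dots,x_{i-1},s)\,ds,\qquad r_i:=r_{i-1}-D_iw_i.$$
The integral vanishes at $x_i=-R$, and at $x_i=R$ it equals $[r_{i-1}]_{i-1}=0$. Moreover, $[D_iw_i]_i=\partial_i(w_i[1]_i)=[r_{i-1}]_i$. Hence $[r_i]_i=0$ and the recursion continues. At $i=d$ this says $r_d=0$, which proves (5).

*Step 2: integrate by parts twice.* Differentiating (5) gives $\partial_ih=\sum_j(D_j\partial_iw_j-w_j\,\partial_i\partial_jV)$. Therefore
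$$\int h^2\mu=-\int(w\cdot\nabla h)\,\mu=\int\Big(\sum_{i,j}\partial_jw_i\,\partial_iw_j+w^\top(\nabla^2V)\,w\Big)\mu\ \ge\ m\int\|w\|^2\mu.\tag{6}$$
The first equality uses (5). The second has no boundary terms, because $w_i\,\partial_iw_j=0$ on the faces $x_j=\pm R$: there $w_j$ vanishes, and so do its tangential derivatives $\partial_iw_j$ for $i\ne j$. For the inequality, $\partial_jw_i=0$ when $j>i$, so the double sum equals $\sum_i(\partial_iw_i)^2\ge0$.

With norms taken in $L^2(\mu)$, (6) gives $\|h\|^2\le\|w\|\,\|\nabla h\|\le m^{-1/2}\|h\|\,\|\nabla h\|$. This is (4) on the cube.

*Step 3: pass to $U$.* Fix a compact convex polytope $K\subset U$ and a cube containing it. Let $W$ equal the convex function $V-\frac m2\|x\|^2$ on $K$, and $+\infty$ elsewhere. Then $W=\sup_i\ell_i$ for a sequence of affine functions $\ell_i$. Indeed, take the tangent planes at a countable dense subset of $K$, and call one of them $\ell_1$. Add the functions $\ell_1+na$, where $n\in\mathbb N$ and $a\le0$ ranges over the affine inequalities defining $K$. Now set
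$$V_k:=\frac m2\|x\|^2+\frac1k\log\sum_{i\le k}e^{k\ell_i}.$$
The second term is smooth and convex, and it exceeds $\max_{i\le k}\ell_i$ by an amount in $[0,(\log k)/k]$. Thus $\nabla^2V_k\succeq mI$, $e^{-V_k}\le e^{-\ell_1}$, and $e^{-V_k}\to\mu\mathbf 1_K$ pointwise.

Applying Steps 1 and 2 to $V_k$ and using dominated convergence gives (4) on $K$ for smooth $h$. Cutting off and mollifying extends this to $h\in C^1(U)$. Finally, let $K$ increase to $U$. □

**Proof of Theorem 1.**

*Step 1: every transition law is close to the reference.* For a measurable set $B$, let $a=\hat p(B)$ and $b=q_x(B)$. The coverage constraint and Jensen's inequality on $B$ and its complement give Pinsker's bound
$$\kappa\ \ge\ a\log\frac ab+(1-a)\log\frac{1-a}{1-b}=\int_b^a\frac{a-s}{s(1-s)}\,ds\ \ge\ 2(a-b)^2.$$
Also, the next state equals the proposed state with probability at least $\delta$. Hence, for every $x$,
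$$\|q_x-\hat p\|_1\le\sqrt{2\kappa},\qquad\|t(x,\cdot)-q_x\|_1\le2(1-\delta),\tag{7}$$
and so $\|t(x,\cdot)-\hat p\|_1\le\rho_0$.

*Step 2: the kernel contracts.* If $\sigma$ is a signed measure with $\sigma(\mathcal X)=0$, then
$$\|\sigma t\|_1=\Big\|\int\sigma(dy)\,\big(t(y,\cdot)-\hat p\big)\Big\|_1\le\rho_0\|\sigma\|_1.\tag{8}$$
Since $pt=p$, we may apply this successively to $\sigma=t^k(x,\cdot)-p$ for $k\ge0$. At $k=0$ we have $\|\sigma\|_1\le2$, which proves (3).

*Step 3: bound the error on each set.* Fix $x$, write $q=q_x$, and put
$$P_j:=p(U_j),\qquad Q_j:=q(U_j),\qquad A_j:=\int_{U_j}\sqrt{pq},\qquad\epsilon_j:=\int_{U_j}q\,\Big\|\nabla\log\frac qp\Big\|^2.$$
For $j\ge1$, A1 and A2 allow us to apply Lemma 1 on $U_j$ with $\mu=p$ and $h=\sqrt{q/p}$. Since $\nabla h=\frac12h\,\nabla\log(q/p)$, it reads $P_jQ_j-A_j^2\le P_j\epsilon_j/(4m)$. By Cauchy–Schwarz,
$$
\begin{aligned}
\Big(\int_{U_j}|q-p|\Big)^2&\le\int_{U_j}(\sqrt q-\sqrt p)^2\int_{U_j}(\sqrt q+\sqrt p)^2\\
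&=(Q_j+P_j)^2-4A_j^2\ \le\ (Q_j-P_j)^2+\frac{P_j\epsilon_j}m.
\end{aligned}\tag{9}
$$
On the remaining set, $\int_{U_0}|q-p|\le Q_0+P_0\le|Q_0-P_0|+2\eta$.

*Step 4: add up.* Take square roots in (9) and sum over the sets:
$$\|q-p\|_1\le\sum_{j=0}^M|Q_j-P_j|+\sum_{j=1}^M\sqrt{\frac{P_j\epsilon_j}m}+2\eta.$$
The first sum is at most $\|q-\hat p\|_1+\tau\le\sqrt{2\kappa}+\tau$, by A3 and (7). The second is at most $\sqrt{\epsilon/m}$ by Cauchy–Schwarz, since $\sum_jP_j\le1$ and $\sum_j\epsilon_j\le\epsilon$. Adding the second bound in (7) gives $\|t(x,\cdot)-p\|_1\le\rho$.

Applying (8) another $n-1$ times yields $\|t^n(x,\cdot)-p\|_1\le\rho\,\rho_0^{\,n-1}$. Since $\rho_0\le\rho$, this proves (2). □

## B The First Step Needs the Shape Term

The following example is not used in the proof. Let $p$ be the standard normal density on $U_1=\mathbb R$, so that $m=1$ and $\tau=\eta=0$. Choose smooth functions $g$ and $a$ with bounded derivatives as follows.

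- The function $g$ is odd, with $|g|\le1$ and $\int|g|\,p\ge0.9$. A steep hyperbolic tangent works.
- The function $a$ satisfies $a(0)=1$, $-0.1\le a\le1$, $\int ap=0$, and $\int a^2p\le0.01$. A narrow bump, centered and rescaled, works.

For small $s>0$, define
$$q_x(y):=p(y)\big(1+s\,a(x)g(y)+s\,g(x)a(y)\big),\qquad\hat p:=p\,(1+sg/2).$$
Let $F_x$ be the distribution function of $q_x$, and let $v$ be uniform on $(0,1)$. The involution $f(x,F_x(y)):=(y,F_y(x))$ has proposal density $q_x$. It preserves $\pi$ because $p(x)q_x(y)$ is symmetric. Hence $\alpha\equiv1$ and we may take $\delta=1$. The shape constraint holds with $\epsilon=O(s^2)$.

A Taylor expansion gives, uniformly in $x$,
$$2\int\hat p\log\frac{\hat p}{q_x}=s^2\big\|(\tfrac12-a(x))\,g-g(x)\,a\big\|_{L^2(p)}^2+O(s^3)\le(0.7s)^2+O(s^3).$$
For small $s$, A1–A4 therefore hold with $\rho_0=\sqrt{2\kappa}=0.8s$ and $\rho<1$. However,
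$$\|t(0,\cdot)-p\|_1=s\int|g|\,p\ \ge\ 0.9s\ >\ \rho_0+\tau+2\eta.$$
Thus (2) would fail at $n=1$ if the term $\sqrt{\epsilon/m}$ were deleted from $\rho$.
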